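# On an optimization problem with nested constraints and a nonseparable objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm for the integer programme

$$\begin{aligned}&\text{maximise}&&\sum_{j=1}^n f_j(x_j)+\sum_{i=1}^m g_i\Big(\sum_{j\in S_i}x_j\Big),\\&\text{subject to}&&a_i\le\sum_{j\in S_i}x_j\le b_i,\quad i=1,\dots,m,\\&&&l_j\le x_j\le u_j,\quad j=1,\dots,n,\end{aligned}$$

in which the $S_i$ form a nested (laminar) collection, and the $f_j$ and $g_i$ are arbitrary concave functions, each evaluated in constant time. It takes $O((n+m\log m)\log(U+2))$ operations and $O(n)$ space, where $U=\sum_j(u_j-l_j)$. Dyer and Frieze treated the separable case, $g_i=0$, with upper constraints only. We remove both restrictions and also reduce their time bound. For the nonseparable problem in this model, the best published bound we know is at least quadratic in $n$.

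## 1. Introduction

Write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{j\in S}x_j$. Let $S_1,\dots,S_m$ be distinct subsets of $[n]$, any two of which are either disjoint or comparable by inclusion. We suppose that each has at least two elements and that $S_m=[n]$, so that $m<n$. The collection is supplied as its inclusion tree, together with the sets $L_i$ of those elements of $S_i$ which lie in no smaller member. Our problem is

$$\begin{aligned}&\text{maximise}&&\sum_{j=1}^n f_j(x_j)+\sum_{i=1}^m g_i(x(S_i)),\\&\text{subject to}&&a_i\le x(S_i)\le b_i,\quad i\in[m],\\&&&l_j\le x_j\le u_j\text{ and }x_j\text{ integer},\quad j\in[n].\end{aligned}\tag{1.1}$$

Here $a_i\le b_i$ and $l_j\le u_j$ are integers, $f_j$ is concave on the integers of $[l_j,u_j]$, and $g_i$ is concave on those of $[a_i,b_i]$. Terms and constraints on singletons are absorbed in $f_j,l_j,u_j$. We charge one unit of time for a function evaluation or an arithmetic operation, integer division included. Function values will only be added, subtracted and compared.

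The terms $g_i$ give diminishing returns to groups of activities as well as to single ones. In production planning, for instance, the $S_i$ are initial segments of the horizon, and the $-g_i$ are convex costs of holding or backlogging stock.

Most earlier work concerns the *separable* case, $g_i=0$. Suppose first that the constraints are just $x\ge0$ and $x(S_i)\le b_i$. Frederickson and Johnson [4] solved the case $m=1$ in $O(n\log(b_m/n))$ time. Dyer and Frieze [3] obtained $O(n\log^2n\log\bar b)$ for any tree, where $b_m/n\le\bar b\le b_m$, and conjectured that one factor $\log n$ could be saved. Hochbaum [5] (see also [7]) achieved $O(n\log n\log(b_m/n))$. When the tree is a path, Vidal, Jaillet and Maculan [15] gave $O(n\log m\log(b_m/n))$. Vidal, Gribel and Jaillet [14] gave $O(n\log m\log b_m)$ for a path with both lower and upper constraints.

With general $g_i$, (1.1) is, up to sign, the *laminar convex minimization* problem of discrete convex analysis [9, Section 6.3]. The methods above do not carry over directly. A constraint on a subtree can be replaced by bounds on its variables, as in [3], but a term $g_i$ cannot. Also, one greedy step may alter the marginal values of $\Omega(n)$ of the $g_i$.

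Oki and Sakaue [10] record $O(n^2\log n\log R)$ as the best worst-case bound for this problem, where $R$ is the amount to be allocated. It comes from [6] and [11]. They also give an algorithm taking $O(n)$ time per unit of $\ell_1$-distance from a starting point to the optimum. For quadratic functions, $O(n^2)$ time suffices [8]. Faster methods are known under other assumptions on the input. The time in [11, 13] is nearly linear in the number of explicitly listed breakpoints, which may be exponential in our setting. The almost-linear convex flow algorithm of [2] needs barrier functions for the costs and bounds on their size.

We prove the following.

**Theorem 1.1.** *Let $U=\sum_j(u_j-l_j)$. There is a deterministic algorithm which solves (1.1), or shows it to be infeasible, in*
$$O\big((n+m\log m)\log(U+2)\big)$$
*time and $O(n)$ space.*

If $0\le x_j\le R$ and $R\ge n$, this improves the bound recorded in [10] by a factor of order at least $n$.

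For the problem of [3] we have $U\le nb_m\le n^2\bar b$. Thus $n\log^2n\log\bar b$ is replaced by $(n+m\log m)(\log n+\log\bar b)$. If $b_m\ge n^{1+\gamma}$ for a fixed $\gamma>0$, our bound is no larger than any of the separable bounds quoted above, and it is smaller than that of [5] when $m=o(n)$. In this range, therefore, the bound conjectured in [3] holds without separability. For separable problems with smaller $b_m$, the earlier bounds can be better than ours.

There is little room for further improvement when $U\ge n^{1+\gamma}$. Take $g_i=0$, redundant constraints on the $S_i$, and $0\le x_j\le\lfloor U/n\rfloor$. Each feasible point is the unique optimum for some choice of the $f_j$. By counting, as in [4], an algorithm which learns about function values only through comparisons needs $\Omega(n\log(U/n))$ of them. Among such algorithms, and for such $U$, Theorem 1.1 is optimal when $m\log m=O(n)$, and within a factor $O(\log n)$ of optimal for every $m$.

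The algorithm repeatedly halves $U$. In Section 2 we show that a relaxed form of the optimality conditions yields lower bounds on an optimal solution. In Section 3 we solve the problem on a path, using each $g_i$ at only logarithmically many points. In Section 4 we combine the paths of the tree and prove the theorem.

Several ingredients are borrowed. Trapping an optimum between lower and upper bounds is the approach of [3, 14]. Scaling comes from [5, 6], the sampling of sorted lists from [4], and the decomposition into heavy paths from [12]. Dynamic programming by merging lists of slopes is classical (see [13]), and the exchange arguments of Lemmas 2.1 and 3.1 are of the kinds standard in [9]. What we add is a way of running this dynamic programme with the marginal values read at slightly wrong arguments, and of recovering valid bounds from the result. The only outside result used in the proofs is that the $k$th largest of $N$ items can be found in $O(N)$ time [1].

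## 2. Optimality conditions

We begin by putting (1.1) in a convenient form. Extend $g_i$ to all the integers, with slope $\Lambda$ to the left of $a_i$ and slope $-\Lambda$ to the right of $b_i$, and drop the constraint on $S_i$. For large $\Lambda$ the extension is concave and, if (1.1) is feasible, the optimal solutions are unchanged. We carry $\Lambda$ as a symbol, storing $p\Lambda+p'$ as a pair and comparing pairs lexicographically. The computation is then the one that would occur for any sufficiently large real $\Lambda$. Feasibility of (1.1) is decided by testing the final answer.

Next translate so that $l=0$. Add a slack variable with range $[0,U]$ and zero return, and require all the variables to sum to $U$. This doubles the total range.

Now form a tree $T$. The children of $S_i$ are its children in the inclusion tree and a leaf representing $L_i$, which may be empty. A new root $r$ has as children $S_m$ and a leaf containing the slack variable. Any vertex with only one child receives an extra empty leaf. Vertices with more than two children are split by inserting new vertices. The new interior vertices, including $r$, carry the zero function.

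Thus $T$ is a binary tree with $d$ leaves, where $2\le d\le2m+1$. Let $S_v$ be the set of variables at or below the vertex $v$. After renaming, we have in $O(n)$ time a problem of the form

$$\begin{aligned}&\text{maximise}&&\sum_{j=1}^nf_j(x_j)+\sum_{v\text{ interior}}g_v(x(S_v)),\\&\text{subject to}&&x([n])=B,\qquad0\le x\le u,\qquad x\text{ integer}.\end{aligned}\tag{2.1}$$

Here every $g_v$ is finite and concave on the integers, $g_r=0$, and $0\le B\le U=u([n])$.

A *list* $A$ is a finite nonincreasing sequence $A(1),\dots,A(|A|)$. We set $A(k)=+\infty$ for $k\le0$ and $A(k)=-\infty$ for $k>|A|$. If $A$ is a list, or a nonincreasing real function on the integers, put
$$\partial A(k)=\{p\in\mathbb R:A(k)\ge p\ge A(k+1)\}.$$
For a list, this is nonempty precisely when $0\le k\le|A|$. We often use the following fact, for real $p$:

$$k<k'\text{ and }A(k)\ge p\ge A(k')\quad\text{imply}\quad p\in\partial A(t)\text{ for some }k\le t<k'.\tag{2.2}$$

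Let $\Delta_j$ be the list with entries $f_j(k)-f_j(k-1)$, $1\le k\le u_j$, and let $\Gamma_v(k)=g_v(k)-g_v(k-1)$. The children of an interior vertex $v$ are denoted by $v'$ and $v''$.

Consider integers $w_j$ ($j\in[n]$), integers $w_v$ ($v\in T$) with $w_v=\sum_{j\in S_v}w_j$ at the leaves, and real *prices* $\lambda_v$, such that

$$\lambda_v\in\partial\Delta_j(w_j),\qquad v\text{ a leaf},\ j\in S_v,\tag{2.3a}$$

$$\lambda_{v'}=\lambda_{v''},\quad\lambda_v-\lambda_{v'}\in\partial\Gamma_v(w_v),\qquad v\text{ interior},\tag{2.3b}$$

$$w_{v'}+w_{v''}\le w_v\quad(v\text{ interior}),\qquad w_r\le B.\tag{2.3c}$$

With equality in (2.3c), these are the Lagrangian conditions for (2.1). The inequalities allow some of the resource to be lost on its way down the tree.

**Lemma 2.1.** *If (2.3) holds, then (2.1) has an optimal solution with $x_j\ge w_j$ for all $j$.*

**Proof.** Enlarge $T$ by making each variable $j$ a child of the leaf $v$ containing it, and put $\lambda_j=\lambda_v$, $\Gamma_j=\Delta_j$ and $\Gamma_v=0$. For a variable let $p_j=\lambda_j$. For any vertex $v$ with children, let $p_v$ be $\lambda_v$ minus their common price. In both cases $p_v\in\partial\Gamma_v(w_v)$. The sum of $p$ along a path from $v$ down to any variable is $\lambda_v$.

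Choose an optimal $x$ minimising $\sum_j\max(w_j-x_j,0)$, and let $y_v$ be the sum of its variables at or below $v$. Suppose that $x_j<w_j$. Since $y_r=B\ge w_r$, there is a lowest ancestor $v$ of $j$ with $y_v\ge w_v$. Let $Q$ be the path from $j$ up to a child of $v$. Then $y<w$ throughout $Q$.

The values of $w$ at the children of $v$ sum to at most $w_v$, so some other child of $v$ has $y>w$. For the same reason we can descend from this child to a variable $j'$, along a path $Q'$ on which $y>w$ throughout.

Move one unit from $x_{j'}$ to $x_j$. This is feasible, since (2.3a) gives $w_j\le u_j$ and $w_{j'}\ge0$. The objective changes by
$$\sum_{c\in Q}\Gamma_c(y_c+1)-\sum_{c\in Q'}\Gamma_c(y_c)\ \ge\ \sum_{c\in Q}p_c-\sum_{c\in Q'}p_c=0,$$
because the children of $v$ have equal prices. The new solution is optimal and contradicts the choice of $x$. □

The variables in one leaf all have the same price, so we can represent them approximately by a single list. Fix $\varepsilon=1/160$ for the rest of the paper.

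**Lemma 2.2.** *Let $v$ be a leaf and $U_v=u(S_v)$. In $O(1+|S_v|)$ time we can find an integer $e_v$ and a list $R_v$, stored in $O(1)$ space and accessible in $O(1)$ time, with*
$$0\le e_v\le2\varepsilon U_v,\qquad U_v-e_v\le|R_v|\le U_v.$$
*There are integer vectors $0\le z^0\le z^1\le\dots\le z^{|R_v|}$ on $S_v$, each computable in $O(1+|S_v|)$ time, such that:*

(i) *$z^t(S_v)\ge t-e_v$;*

(ii) *if $p\in\partial R_v(t)$, there is an integer vector $w\ge z^t$ on $S_v$ with $w(S_v)\le t+e_v$ and $p\in\partial\Delta_j(w_j)$ for all $j\in S_v$.*

**Proof.** An empty leaf has the empty list and $e_v=0$. Otherwise put
$$\alpha=1+\lfloor\varepsilon U_v/|S_v|\rfloor,\quad q=1+\lfloor\varepsilon U_v/\alpha\rfloor,\quad\theta=\alpha q,\quad e_v=\alpha(q-1)+|S_v|(\alpha-1).$$
Then $\theta-1\le e_v\le2\varepsilon U_v$.

Let $A_j(k)=\Delta_j(\alpha k)$, a list of length $\lfloor u_j/\alpha\rfloor$. Let $A$ be the merge of the $A_j$, with ties broken by $(j,k)$. Its length is at most $U_v/\alpha<|S_v|/\varepsilon$. We generate its entries but do not sort them. Define
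$$R_v(t)=A(q\lceil t/\theta\rceil),\qquad|R_v|=\theta\lfloor|A|/q\rfloor.$$
This involves at most $U_v/\theta<1/\varepsilon$ entries of $A$, each of which is found by selection. Clearly $|R_v|\le U_v$, and $|R_v|\ge\alpha|A|-\alpha(q-1)\ge U_v-e_v$.

Given $t$, let $\kappa=\lfloor t/\theta\rfloor$. Let $z_j^t$ be $\alpha$ times the number of entries of $A_j$ among the first $q\kappa$ entries of $A$. One selection finds $z^t$. These vectors increase with $t$, and $z^t(S_v)=\theta\kappa\ge t-e_v$.

If $p\in\partial R_v(t)$, then $A(q\kappa)\ge p\ge A(q\kappa+q)$. By (2.2), $p\in\partial A(\nu)$ for some $\nu$ with $q\kappa\le\nu<q\kappa+q$. Suppose that $A_j$ supplies $\nu_j$ of the first $\nu$ entries. Then $\Delta_j(\alpha\nu_j)\ge p\ge\Delta_j(\alpha\nu_j+\alpha)$. By (2.2) again, $p\in\partial\Delta_j(w_j)$ for some $w_j$ with $\alpha\nu_j\le w_j<\alpha\nu_j+\alpha$. Hence $w\ge z^t$ and
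$$w(S_v)\le\alpha\nu+|S_v|(\alpha-1)\le\theta\kappa+e_v\le t+e_v.\qquad\square$$

## 3. Algorithm for a path

In this section we have lists $M_1,\dots,M_h$, of lengths $F_1,\dots,F_h$ with sum $F$, and nonincreasing real functions $D_1,\dots,D_h$ on the integers. Each can be accessed in $O(1)$ time. The variables are integers $\xi_i\in[0,F_i]$. We always write $y_i=\xi_1+\dots+\xi_i$ and $y_0=0$. The objective is
$$W(\xi)=\sum_{i=1}^h\Big(\sum_{k=1}^{\xi_i}M_i(k)+\sum_{k=1}^{y_i}D_i(k)\Big).\tag{3.1}$$
We shall also subtract a charge $\pi y_h$, for a real price $\pi$. Intervals for the $\xi_i$ and $y_i$ are sets of consecutive integers.

A *$\delta$-distortion* of $W$ is a function $\widetilde W$ obtained by replacing each $D_i$ with some $\widetilde D_i$ such that
$$D_i(k+\delta)\le\widetilde D_i(k)\le D_i(k-\delta)\quad\text{for all }k.$$
Although all $h$ functions are disturbed, the errors do not accumulate in the partial sums.

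**Lemma 3.1.** *Let $\Omega$ be a nonempty set of vectors defined by confining each $\xi_i$ and each $y_i$ to an interval. Let $\widetilde W$ be a $\delta$-distortion of $W$, and let $\tilde\xi$ maximise $\widetilde W-\pi y_h$ on $\Omega$. Then some maximiser $\xi$ of $W-\pi y_h$ on $\Omega$ has $|y_i-\tilde y_i|\le\delta$ for all $i$.*

**Proof.** Choose a maximiser with $\sum_i|y_i-\tilde y_i|$ least. Suppose that $\max_i(y_i-\tilde y_i)>\delta$, and let $I$ be the set of indices attaining this maximum. Then $0\notin I$. For each $i\in I$, decrease $y_i$ by one and increase $\tilde y_i$ by one.

If $i\in I$ and $i-1\notin I$, then $\xi_i>\tilde\xi_i$, and the change decreases $\xi_i$ and increases $\tilde\xi_i$ by one. If $i\notin I$ and $i-1\in I$, the reverse holds. Otherwise $\xi_i$ and $\tilde\xi_i$ are unchanged. Thus every quantity which changes moves one step towards its counterpart. Both vectors remain in $\Omega$ and, by concavity, their combined contribution from the $M_i$ does not fall. Their combined charge is unchanged. The remaining terms change by
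$$\sum_{i\in I}\big(\widetilde D_i(\tilde y_i+1)-D_i(y_i)\big)\ge\sum_{i\in I}\big(D_i(\tilde y_i+1+\delta)-D_i(y_i)\big)\ge0.$$

The distorted objective cannot have risen, so the undistorted one has not fallen. We have found a maximiser closer to the original $\tilde\xi$, a contradiction.

If $\max_i(\tilde y_i-y_i)>\delta$, make the opposite change on the indices attaining that maximum, and use $\widetilde D_i(\tilde y_i)\le D_i(\tilde y_i-\delta)\le D_i(y_i+1)$. □

The exact dynamic programme for (3.1) merges $M_i$ into the current list of marginal values and then adds $D_i(k)$ to the $k$th entry. We shall instead add one value to a whole block of entries. There is then no need to sort within a block.

The procedure SWEEP receives an integer $\delta\ge0$ and nonempty intervals $X_i\subseteq[0,F_i]$ and $Y_i$. It keeps counts $\xi_i$, their sum $\sigma$, and a set of *pending* items $(i,k)$, each with a value. Pending items are ordered by decreasing value, with ties broken by increasing $(i,k)$. The $t$th of them is said to have *position* $\sigma+t$.

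The pending items are divided into a sequence of *buckets* of consecutive items. A bucket holds its items unsorted, and records its size, its last item and an additive offset. The values of its items are stored relative to this offset. A new item is inserted in the first bucket whose last item comes after it. If there is no such bucket it goes in the last one, a bucket being created if none exists.

```
   SWEEP(X, Y, δ)
1  σ := 0; start with no buckets;
2  for i := 1 to h do
     begin
3      ξ_i := min X_i; σ := σ + ξ_i;
4      for k := min X_i + 1 to max X_i do
         insert (i,k) with value M_i(k), and split its bucket
         at the median if it now holds δ + 2 items;
5      while there is a first bucket, with all positions ≤ min Y_i, do
         delete it, adding 1 to ξ_i' and to σ for each of its items (i',k);
6      while there is a last bucket, with all positions > max Y_i, do
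         delete it;
7      for each bucket do
         add D_i(k) to its offset, where k is its first position
     end
```

Let $Z_i$ be the interval from $\sigma$ to $\sigma$ plus the number of pending items, taken at the end of stage $i$. Let $\widetilde D_i(k)$ be the amount added in line 7 to the item in position $k$, or $D_i(k)$ if there is no such item. A bucket has at most $\delta+1$ items, so the $\widetilde D_i$ define a $\delta$-distortion $\widetilde W$. Put
$$\Omega_0=\{\xi:\xi_i\in X_i,\ y_i\in Z_i\text{ for all }i\}.$$

**Lemma 3.2.** (i) *Every vector with $\xi_i\in X_i$ and $y_i\in Y_i$ for all $i$ belongs to $\Omega_0$.*

(ii) *For $t\in Z_h$, let $V(t)$ be the maximum of $\widetilde W$ on $\Omega_0$ subject to $y_h=t$. It is attained by adding the first $t-\sigma$ pending items to the final counts. The item in position $t$ has value $V(t)-V(t-1)$.*

(iii) *SWEEP takes $O\big(\sum_i(|X_i|+|Y_i|/(\delta+1))\big)$ time and $O(\sum_i|X_i|)$ space.*

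**Proof.** Let $Z_0=\{0\}$. After line 4 of stage $i$, the interval represented is $Z_{i-1}+X_i$. Lines 5 and 6 remove from it only points outside $Y_i$. This gives (i) by induction.

We prove (ii) for the first $i$ stages, also by induction. Suppose that the sum of two concave functions is to be maximised, with the sum of their arguments prescribed. An optimum is obtained by taking the largest entries of their merged lists of increments, and the merged list gives the increments of the maximum. Lines 3 and 4 perform this merge.

Lines 5 and 6 restrict the domain to $Z_i$, without altering the solution associated with any remaining point. Line 7 adds the increments of the distorted term in $y_i$. This term does not affect the maximisers for fixed $y_i$. The amounts added are nonincreasing along the buckets, so the order of the items is preserved. This proves (ii).

A split takes $O(\delta+1)$ time by selection. Since its creation, the bucket concerned has received at least $(\delta+1)/2$ insertions. Splitting therefore costs $O(1)$ per item in total, and so does deletion.

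Whenever there are two or more buckets, each arose from a split and has at least $(\delta+1)/2$ items. After line 6, all but the first and last have their positions in $Y_i$. There are thus $O(1+|Y_i|/(\delta+1))$ buckets, which bounds the cost of line 7. In line 4 the items arrive in order, so one forward scan of the old and newly created buckets locates them all. Summing over the stages gives (iii). □

We use SWEEP in two ways. The first produces a *summary* of the response of the path to every price.

**Lemma 3.3.** *Given an integer $\delta\ge0$, we can construct a list $M$ of length $F$ with the following property. If $\pi\in\partial M(t)$, then some maximiser of $W-\pi y_h$ has $|y_h-t|\le2\delta$. The construction takes $O(h+F+hF/(\delta+1))$ time and $O(h+F)$ working space. The list is stored as $\lceil F/(\delta+1)\rceil$ values and has $O(1)$ access time.*

**Proof.** Run SWEEP with $X_i=[0,F_i]$ and $Y_i=[0,F]$. Nothing is deleted, and $\Omega_0$ contains every vector. The final pending values form a list $\widetilde C$ of length $F$. For $1\le k\le F$ put
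$$M(k)=\widetilde C\big(\min\{F,(\delta+1)\lceil k/(\delta+1)\rceil\}\big).$$
Each bucket contains at most two of the positions required, so selection within the buckets finds all these values in $O(F)$ time.

If $\pi\in\partial M(t)$, then $\widetilde C(t)\ge\pi\ge\widetilde C(t+1+\delta)$. By (2.2), $\pi\in\partial\widetilde C(\tilde t)$ for some $\tilde t\in[t,t+\delta]$. By Lemma 3.2(ii), some maximiser of $\widetilde W-\pi y_h$ has $y_h=\tilde t$. Now apply Lemma 3.1. □

The second use of SWEEP solves the problem exactly for a single price. Let $J$ be an interval which meets $[0,F]$.

```
   PATH(π, J)
1  ξ := 0; E := F;
2  while E > 0 do
     begin
3      X_i := [ξ_i − 2E, ξ_i + 2E] ∩ [0, F_i]  (i ∈ [h]);
4      Y_i := [y_i − E, y_i + E]  (i ∈ [h]); Y_h := Y_h ∩ J;
5      E := ⌊E/2⌋; SWEEP(X, Y, E);
6      t := the point of Y_h ∩ Z_h nearest to
            σ + (number of pending items of value > π);
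7      ξ := the counts of SWEEP plus its first t − σ pending items
     end
8  return ξ
```

**Lemma 3.4.** *PATH maximises $W-\pi y_h$ subject to $y_h\in J$. It uses $O(h+F)$ space and*
$$O\Big(h\log(F+2)+\sum_{i:F_i>0}F_i\log(2F/F_i)\Big)\tag{3.2}$$
*time.*

**Proof.** We show that, at line 2, some optimal $\xi^*$ satisfies $|y_i^*-y_i|\le E$ for all $i$. This holds initially, and for $E=0$ it proves correctness.

Such a $\xi^*$ has $\xi_i^*\in X_i$ and $y_i^*\in Y_i$. By Lemma 3.2(i) it belongs to $\Omega=\{\xi\in\Omega_0:y_h\in Y_h\}$. In particular, line 6 is well defined. Since $Y_h\subseteq J$, every maximiser of $W-\pi y_h$ on $\Omega$ is optimal. By Lemma 3.2(ii), lines 6 and 7 maximise $\widetilde W-\pi y_h$ on $\Omega$. Lemma 3.1 restores the assertion for the new value of $E$.

By Lemma 3.2(iii), and selection in line 7, an iteration which starts with the value $E$ takes $O(h+\sum_i\min(F_i,E))$ time. There are $O(\log(F+2))$ iterations. Finally, for $F_i>0$,
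$$\sum_{k\ge0}\min(F_i,F/2^k)=O(F_i\log(2F/F_i)).\qquad\square$$

We also need the prices belonging to a solution.

**Lemma 3.5.** *Suppose that $\xi$ maximises $W$ among the vectors with the same $y_h$. In $O(h)$ time we can find $\mu_0,\dots,\mu_h$ such that*
$$\mu_{i-1}\in\partial M_i(\xi_i),\qquad\mu_i-\mu_{i-1}\in\partial D_i(y_i),\qquad i\in[h].\tag{3.3}$$
*If $\xi$ maximises $W-\pi y_h$ among all vectors, we can arrange that $\mu_h=\pi$.*

**Proof.** Let $C_0$ be the empty list. Obtain $C_i$ by merging $C_{i-1}$ with $M_i$ and adding $D_i(k)$ to the $k$th entry. These lists are used only in the proof. As in Lemma 3.2, $C_i$ gives the increments of the optimal value of the first $i$ stages, as a function of $y_i$.

Every prefix of $\xi$ is optimal for its own sum, since otherwise it could be replaced by a better one. Hence the first $y_{i-1}$ entries of $C_{i-1}$ and the first $\xi_i$ entries of $M_i$ together form a set of $y_i$ largest entries of the merge. The nonempty intervals $I_i=\partial C_i(y_i)$ therefore satisfy
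$$I_0=\mathbb R,\qquad I_i=\big(I_{i-1}\cap\partial M_i(\xi_i)\big)+\partial D_i(y_i).$$

Compute them by this recurrence and choose $\mu_h\in I_h$. Under the last hypothesis of the lemma, $\pi\in I_h$ and we choose $\pi$. For $i=h,\dots,1$, take $\mu_{i-1}$ to be an endpoint of
$$I_{i-1}\cap\partial M_i(\xi_i)\cap\big(\mu_i-\partial D_i(y_i)\big).$$
This interval is bounded, and is nonempty by the recurrence. □

## 4. Algorithm for the general problem

We return to $T$. Name the children of each interior vertex $v$ so that $v'$ has at least as many leaves below it as $v''$. The edges $vv'$ divide $T$ into $d$ *heavy paths*, each running from a leaf up to a *top* vertex. If the path $P$ has $h_P$ vertices, and there are $d_P$ leaves at or below its top, put
$$t_P=\lfloor\log_2d_P\rfloor,\qquad\omega_P=h_P+t_P^2.$$

On the way from a leaf to the root, $d_P$ at least doubles at each change of path. The values $t_P$ encountered are therefore distinct, and at most $1+\log_2d$ paths are met. Also, the tops of the paths with $t_P=t$ have disjoint subtrees, so there are at most $d/2^t$ of them. Consequently
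$$\sum_P\omega_P\le2d+d\sum_{t\ge0}t^22^{-t}=8d.\tag{4.1}$$

We first treat a problem with only $O(d)$ units. Suppose that each leaf $v$ has a list $D_v$ of length $N_v$, and that each interior vertex has a nonincreasing real function $D_v$ on the integers, all with $O(1)$ access time. Let $N=\sum_vN_v$. Let $\rho$ and the integer $K$ satisfy
$$0<\rho\le1,\qquad0\le K\le N\le\rho d/\varepsilon.\tag{4.2}$$
Put $\delta_P=\lfloor\rho\omega_P\rfloor$. We also write $\delta_c$ for $\delta_P$ when $c$ is the top of $P$.

A heavy path $v_1,\dots,v_h$, listed from its leaf upwards, gives an instance of (3.1) as follows. Take $M_1=D_{v_1}$ and $D_1=0$. For $i\ge2$, take $D_i=D_{v_i}$, and let $M_i$ be the summary of the path whose top is $v_i''$. Summaries preserve length, so the total length $F_P$ of this instance is the sum of the $N_v$ over the leaves at or below $v_h$.

```
   TREE(K)
1  for each heavy path P not containing r, from the bottom up, do
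     construct its summary by Lemma 3.3, with δ = δ_P;
2  for each heavy path P = (v_1, ..., v_h), from the top down, do
     begin
3      if v_h = r then
         ξ := PATH(0, {K}); find μ by Lemma 3.5
4      else, (t, π) being the pair passed to P,
         ξ := PATH(π, [t − 2δ_P, t + 2δ_P]);
         find μ by Lemma 3.5, with μ_h = π;
5      for i := 1 to h do k_{v_i} := y_i; λ_{v_i} := μ_i;
6      for i := 2 to h do pass (ξ_i, μ_{i−1}) to the path with top v_i''
     end
```

**Lemma 4.1.** *Under (4.2), TREE takes $O(d\log d)$ time and $O(d)$ space. Its output has $k_r=K$, and*
$$\lambda_v\in\partial D_v(k_v),\qquad v\text{ a leaf},\tag{4.3a}$$
$$\lambda_{v'}=\lambda_{v''},\quad\lambda_v-\lambda_{v'}\in\partial D_v(k_v),\qquad v\text{ interior},\tag{4.3b}$$
$$|k_v-k_{v'}-k_{v''}|\le2\delta_{v''},\qquad v\text{ interior}.\tag{4.3c}$$

**Proof.** By (3.3), a pair $(t,\pi)$ passed to a path with summary $M$ satisfies $\pi\in\partial M(t)$. By Lemma 3.3, the interval in line 4 contains the total $y_h$ of an unrestricted maximiser of $W-\pi y_h$. So PATH returns such a maximiser, and Lemma 3.5 does allow $\mu_h=\pi$.

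Since $D_1=0$ we have $\mu_1=\mu_0$, which gives (4.3a). For $i\ge2$ both children of $v_i$ receive the price $\mu_{i-1}$, and (4.3b) follows from (3.3). Finally $k_{v_i}-k_{v_{i-1}}=\xi_i$, while line 4 makes $k_{v_i''}$ differ from $\xi_i$ by at most $2\delta_{v_i''}$. This is (4.3c).

For the complexity, note that $N\le N/\rho=O(d)$ and $\sum_PF_P\le N(1+\log_2d)$. As $\delta_P+1>\rho h_P$, line 1 takes
$$O\Big(\sum_P(h_P+F_P+F_P/\rho)\Big)=O(d\log d)$$
time.

The first terms of (3.2) sum to $O(d\log d)$. Distribute each term $F_i\log(2F/F_i)$ over the leaves contributing to $F_i$, in proportion to their $N_v$. For a fixed leaf with $N_v>0$, the ratios $F/F_i$ on the paths leading to the root have product $N/N_v$. The leaf is therefore charged
$$O\big(N_v(1+\log d+\log(N/N_v))\big)=O(N_v\log d).$$
Thus lines 2–6 also take $O(d\log d)$ time.

The working space for one path is $O(d+N)$, and is reused. The number of values kept in summaries is at most
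$$d+\frac1\rho\sum_P\frac{F_P}{\omega_P}\le d+\frac N\rho\sum_{t\ge0}\frac1{1+t^2}=O(d),$$
since the paths above any leaf have distinct $t_P$. □

The errors in (4.3c) may have either sign, whereas (2.3c) permits only one. We correct this by shifting the argument of each $\Gamma_v$ by the largest total error which can arise in its subtree. The next procedure makes this shift while scaling (2.1) down to $O(d)$ units.

```
   LOWER
1  if B ≤ U/4 then return z := 0;
2  β := 1 + ⌊εU/d⌋; ρ := εU/(dβ); δ_P := ⌊ρω_P⌋ for each P;
3  for each leaf v do
     find R_v, e_v by Lemma 2.2; s_v := e_v;
     define D_v(k) = R_v(βk), a list of length ⌊|R_v|/β⌋;
4  for each interior v, from the bottom up, do
     s_v := s_v' + s_v'' + 2(β − 1) + 2βδ_v'';
     define D_v(k) = Γ_v(s_v + βk);
5  K := ⌊(B − s_r)/β⌋; TREE(K);
6  for each leaf v do
     on S_v, let z be the vector z^t of Lemma 2.2 with t = βk_v;
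7  return z
```

The $D_v$ are evaluated only when needed.

**Lemma 4.2.** *LOWER takes $O(n+d\log d)$ time and $O(n+d)$ space. It returns an integer vector $z\ge0$ such that $z([n])\ge B-U/4$, and $x\ge z$ for some optimal solution $x$ of (2.1).*

**Proof.** We may suppose that $B>U/4$, so that $U>0$. From line 2, Lemma 2.2 and (4.1),
$$d(\beta-1)\le\varepsilon U,\qquad\sum_{v\text{ a leaf}}e_v\le2\varepsilon U,\qquad\beta\sum_P\delta_P\le8\varepsilon U.\tag{4.4}$$
There are $d-1$ interior vertices, and hence
$$s_r=\sum_{v\text{ a leaf}}e_v+2(d-1)(\beta-1)+2\beta\sum_{P\not\ni r}\delta_P\le20\varepsilon U.\tag{4.5}$$

We check (4.2). Since $\beta>\varepsilon U/d$ we have $0<\rho<1$, and $N\le U/\beta=\rho d/\varepsilon$. By (4.5), $s_r<B$, so $K\ge0$. Moreover, as $d\le2(d-1)$,
$$\beta N\ge U-\sum_{v\text{ a leaf}}e_v-d(\beta-1)\ge B-s_r\ge\beta K.$$
Thus Lemma 4.1 applies. With Lemma 2.2, it gives the time and space bounds.

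Next we show that the prices found by TREE satisfy (2.3) for a suitable $w$ with $w_j\ge z_j$ for all $j$. This $w$ need not be computed.

At a leaf $v$, (4.3a) and (2.2) give $\lambda_v\in\partial R_v(t)$ for some $t$ with $\beta k_v\le t<\beta k_v+\beta$. Lemma 2.2(ii) then supplies $w_j\ge z_j^t\ge z_j$ ($j\in S_v$) satisfying (2.3a). Their sum $w_v$ obeys
$$w_v\le s_v+\beta k_v+\beta-1.\tag{4.6}$$

At an interior vertex, (4.3b) and (2.2) give an integer $w_v\ge s_v+\beta k_v$ which satisfies (2.3b) and (4.6). At the root, where $\Gamma_r=0$, we may take $w_r=s_r+\beta K\le B$. By (4.6), (4.3c) and line 4, every interior vertex has
$$w_{v'}+w_{v''}\le s_{v'}+s_{v''}+2(\beta-1)+\beta(k_v+2\delta_{v''})=s_v+\beta k_v\le w_v.$$
So (2.3c) holds too, and Lemma 2.1 gives an optimal $x\ge z$.

It remains to estimate $z([n])$. Summing (4.3c) over the tree shows that the $k_v$ at the leaves total at least $K-2\sum_P\delta_P$. By Lemma 2.2(i), (4.4) and (4.5),
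$$z([n])\ge\beta K-18\varepsilon U\ge B-s_r-(\beta-1)-18\varepsilon U\ge B-39\varepsilon U\ge B-U/4.\qquad\square$$

Upper bounds are obtained by applying the same procedure to the complementary variables.

**Proof of Theorem 1.1.** Put the problem in the form (2.1). Apply LOWER and substitute $x=z+x'$. This gives another problem of the form (2.1), with ranges $u'=u-z$, total range $U'\le U$, and right-hand side $B'=B-z([n])\le U/4$. By Lemma 4.2, any optimal solution of it yields an optimal solution of the previous problem.

Now substitute $x'=u'-x''$. Reflection preserves concavity, so the problem again has the form (2.1), with right-hand side $B''=U'-B'$. Apply LOWER to obtain $z'$, and translate by $z'$. The total range becomes
$$U'-z'([n])=B'+\big(B''-z'([n])\big)\le U/4+U'/4\le U/2.$$

The total range is an integer. After $O(\log(U+2))$ such rounds it is zero, and the one remaining point is optimal.

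At every stage each function is an original one evaluated at $c\pm t$, and each original variable is $c\pm$ a current one, for a stored integer $c$. These offsets are updated in $O(n+d)$ time per round. Since $d\le2m+1=O(n)$, a round takes $O(n+m\log m)$ time, and $O(n)$ space suffices throughout. □

The term $m\log m$ comes entirely from TREE. We do not know whether it can be reduced to $O(m)$ for arbitrary concave $g_i$.

## References

[1] M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest and R.E. Tarjan, Time bounds for selection, J. Comput. System Sci. 7 (1973) 448–461.

[2] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, in: Proceedings 63rd IEEE Symposium on Foundations of Computer Science (2022) 612–623.

[3] M.E. Dyer and A.M. Frieze, On an optimization problem with nested constraints, Discrete Appl. Math. 26 (1990) 159–173.

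[4] G.N. Frederickson and D.B. Johnson, The complexity of selection and ranking in $X+Y$ and matrices with sorted columns, J. Comput. System Sci. 24 (1982) 197–208.

[5] D.S. Hochbaum, Lower and upper bounds for the allocation problem and other nonlinear optimization problems, Math. Oper. Res. 19 (1994) 390–409.

[6] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, J. ACM 37 (1990) 843–862.

[7] S. Moriguchi and A. Shioura, On Hochbaum's proximity-scaling algorithm for the general resource allocation problem, Math. Oper. Res. 29 (2004) 394–397.

[8] S. Moriguchi, A. Shioura and N. Tsuchimura, M-convex function minimization by continuous relaxation approach: proximity theorem and algorithm, SIAM J. Optim. 21 (2011) 633–668.

[9] K. Murota, Discrete Convex Analysis (SIAM, Philadelphia, PA, 2003).

[10] T. Oki and S. Sakaue, Faster discrete convex function minimization with predictions: the M-convex case, in: Advances in Neural Information Processing Systems 36 (2023); arXiv:2306.05865.

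[11] J.B. Orlin and B. Vaidyanathan, Fast algorithms for convex cost flow problems on circles, lines, and trees, Networks 62 (2013) 288–296.

[12] D.D. Sleator and R.E. Tarjan, A data structure for dynamic trees, J. Comput. System Sci. 26 (1983) 362–391.

[13] P. Tseng and Z.-Q. Luo, On computing the nested sums and infimal convolutions of convex piecewise-linear functions, J. Algorithms 21 (1996) 240–266.

[14] T. Vidal, D. Gribel and P. Jaillet, Separable convex optimization with nested lower and upper constraints, INFORMS J. Optim. 1 (2019) 71–90.

[15] T. Vidal, P. Jaillet and N. Maculan, A decomposition algorithm for nested resource allocation problems, SIAM J. Optim. 26 (2016) 1322–1340.
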